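# THE LIMITS OF ADAPTATION IN KERNEL-TYPE DENSITY AND FAILURE RATE ESTIMATION FOR ASSOCIATED SEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a stationary associated sequence whose covariances are $O(j^{-a})$ and whose marginal density is bounded and has Hölder smoothness $\beta$ near a compact interval. No joint densities are assumed. Up to factors $n^{\varepsilon}$, we characterize all families of rates and polynomial error probabilities that one density estimator can achieve simultaneously for different $(\beta,a)$, at a point or uniformly on the interval. For rates in probability, adaptation to either parameter alone is always possible. Adaptation to all $\beta\ge\beta_0$ and $a\ge a_0$ is possible if and only if $\beta_0(a_0-1)\ge\max(1,4-a_0)$. For mean square error with $a$ known, adaptation to all $\beta>0$ is possible if and only if $a\ge2+\sqrt5$. The same characterization holds for the failure rate where the survival function is bounded away from zero.

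*Key words and phrases:* Associated sequences, adaptive estimation, bandwidth choice, confidence bands, failure rate, shock models.

## 1. Introduction

Let $X_1,X_2,\dots$ be strictly stationary lifetimes with finite variance, density $f$, survival function $\bar F=1-F$ and failure rate $r=f/\bar F$. We suppose that they are associated in the sense of Esary *et al.* (1967): any two bounded, coordinatewise nondecreasing functions of finitely many of them have nonnegative covariance. Components exposed to common shocks, as in Marshall and Olkin (1967), are the basic example. Such components can fail together, so we make no assumption about joint densities.

Kernel estimators under association were studied by Roussas (1991) and Bagai and Prakasa Rao (1995), and later by Roussas (2000) and Masry (2002), among others. Bagai and Prakasa Rao assume exponentially decreasing covariances and state that the best bandwidth has the order $n^{-1/5}$ familiar from independent samples. In practice neither the smoothness of $f$ nor the decay of the covariances is known. For independent data, the method of Lepski (1990) deals with unknown smoothness at a logarithmic cost. Lerasle (2009), Gannaz and Wintenberger (2010) and Bertin and Klutchnikoff (2017) construct adaptive estimators under dependence conditions strong enough to preserve the independent rates, up to logarithms. Ragache and Wintenberger (2006) give upper bounds under polynomial weak dependence and ask about optimal rates in their framework.

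We ask what can be achieved when the bandwidth has to respond to both unknowns. The difficulty is that a sample with a smooth density and strong dependence can look exactly like an independent sample with a rough density. Suppose that $f$ is bounded and locally Hölder of order $\beta$, and that the covariances are $O(j^{-a})$. Theorem 3.1 gives three explicit inequalities which are necessary and sufficient for one estimator to achieve prescribed rates, with prescribed polynomial error probabilities, over any collection of these classes. Rates are understood up to factors $n^\varepsilon$ throughout; logarithmic factors are not determined. The theorem has the following consequences.

* The best rate in probability can be achieved when only one of $\beta$ and $a$ is unknown. When we know only that $\beta\ge\beta_0$ and $a\ge a_0$, it can be achieved exactly when $\beta_0(a_0-1)\ge\max(1,4-a_0)$. For $\beta_0=2$, the case of the bandwidth $n^{-1/5}$, this reads $a_0\ge2$.
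* An estimator which adapts to every $\beta>0$ for independent samples has no polynomial rate on any class with finite $a$, however large $a$ and $\beta$ may be.
* For mean square error, the cost of adapting to all $\beta>0$ is a power of $n$ when $a<2+\sqrt5$, even if $a$ is known.

Section 2 bounds the probability that many observations fall in a short interval. Section 3 constructs the estimator and proves the matching lower bounds. It also determines how far confidence bands can adapt to the dependence. Section 4 treats the failure rate.

The closest result we know concerns a different model. For independent data with arbitrary contamination, Liu and Gao (2019) show that one can adapt to the smoothness or to the contamination proportion, but not to both. Several of our tools are also borrowed. The band combines an empirical Bernstein bound (cf. Maurer and Pontil (2009)) with medians of means (cf. Devroye *et al.* (2016)). The selection rule uses pairwise comparisons in the manner of Lepski (1990) and Birgé (2006). The lower bounds use unobserved rare events, as in Bahadur and Savage (1956), and trade-offs between two models, as in Brown and Low (1996).

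## 2. Preliminaries

The letters $C$ and $c$ denote positive constants which may change from line to line and do not depend on $n$. Put $v_j=\operatorname{Cov}(X_1,X_{1+j})$.

For a closed interval $I$, possibly $\mathbb R$, let $\tau_I(x)$ be the point of $I$ nearest to $x$, and put $v_j(I)=\operatorname{Cov}(\tau_I(X_1),\tau_I(X_{1+j}))$. By Hoeffding's identity, $v_j(I)$ is the integral over $I\times I$ of the nonnegative function $\operatorname{Cov}(1\{X_1>x\},1\{X_{1+j}>y\})$. Hence
$$\sum_I v_j(I)\le5v_j \tag{2.1}$$
for any family of intervals covering no point more than five times.

Call a function $(\lambda,I)$-Lipschitz if moving one argument from $x$ to $y$ changes it by at most $\lambda|\tau_I(x)-\tau_I(y)|$.

LEMMA 2.1. (Newman (1980, 1984)) *If $\phi$ and $\psi$ are bounded $(\lambda,I)$-Lipschitz functions of $(X_i)_{i\in W}$ and $(X_j)_{j\in W'}$, where $W$ and $W'$ are finite, then*
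$$|\operatorname{Cov}(\phi,\psi)|\le\lambda^2\sum_{i\in W}\sum_{j\in W'}v_{|i-j|}(I).$$

This follows from association because $\lambda\sum_{W}\tau_I(X_i)\pm\phi$ and $\lambda\sum_{W'}\tau_I(X_j)\pm\psi$ are nondecreasing.

LEMMA 2.2. *Let $\xi_1,\dots,\xi_M$ be bounded $(\lambda,I)$-Lipschitz functions of the observations in $M$ disjoint finite index sets. Let $\Sigma$ be the sum of $v_{|i-j|}(I)$ over pairs $i<j$ belonging to different sets.*

(i) *If $\xi_1^*,\dots,\xi_M^*$ are independent with the same marginal laws, then, with an absolute constant $C$,*
$$P\Big(\sum\xi_b>u+1\Big)\le P\Big(\sum\xi_b^*>u\Big)+C\lambda^2\Sigma .$$

(ii) *If $M$ is odd and $P(\xi_b>u)\le p\le1$ for every $b$, then*
$$P(\operatorname{med}_b\xi_b\ge u+1)\le2^M(p^{M/2}+\lambda^2\Sigma).$$

PROOF. Apply Lemma 2.1 to sines and cosines, removing one summand at a time. The characteristic functions of the two sums in (i) then differ at $\omega$ by at most $4\omega^2\lambda^2\Sigma$. Let $\Phi$ be a translate of a fixed smooth function, increasing from $0$ at $u$ to $1$ at $u+1$ and constant on either side. Write $\Phi''(y)=\int e^{i\omega y}\mu(d\omega)$, where the total variation of $\mu$ is an absolute constant. Then
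$$\Phi(y)=\Phi(0)+\Phi'(0)y-\int(e^{i\omega y}-1-i\omega y)\,\omega^{-2}\mu(d\omega).$$
The two sums have the same mean, so their expectations of $\Phi$ differ by at most $C\lambda^2\Sigma$. This gives (i).

For (ii), put $\chi_b=\min\{1,(\xi_b-u)_+\}$. On the event in question, some product of $(M+1)/2$ of the $\chi_b$ equals one. By repeated use of Lemma 2.1, each such product has expectation at most $p^{M/2}+\lambda^2\Sigma$. ∎

We shall also use the bound
$$\sum_{u<j\le w}j^{-a}\le(u^{1-a}+w^{1-a})\log w \tag{2.2}$$
for integers $1\le u\le w$.

Applying Lemma 2.1 to individual pairs of observations is too crude for our purpose. The next proof applies it to whole blocks, enlarging the interval before each application. This resembles the sprinkling arguments of percolation theory (cf. Sznitman (2012)). Let $N_m(I)$ be the number of $i\le m$ with $X_i\in I$, and let $|I|$ be the length of $I$.

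THEOREM 2.1. *Suppose that $f\le L$ and $v_j\le Lj^{-a}$ for $j\ge1$, where $0<a<\infty$. Put $\gamma=\max(4,1+a)$. For every $\varepsilon>0$ and all $n\ge n_0(\varepsilon,a,L)$,*
$$P(N_m(I)>y)\le n^{\varepsilon}m^{\gamma-a}y^{-\gamma}$$
*whenever $m\le n$ and $y\ge n^{\varepsilon}m|I|>0$.*

PROOF. For $R\ge1$, let $B(R)$ be the supremum of $m^{a-\gamma}y^\gamma P(N_m(I)>y)$ over $m\le n$ and $y\ge Rm|I|>0$. The probability vanishes unless $y<m$, so $B(R)\le n^a$. Put $\Lambda=72(1+\log_2n)$. We claim that
$$B(\Lambda R)\le C\Lambda^{\gamma+1}\{B(R)/R+R^2\}. \tag{2.3}$$

Let $y\ge\Lambda Rm|I|$. Values $y\le12$ contribute at most $12^\gamma$ to the supremum, so assume $12<y<m$. Choose a power of two $\ell_0\in(y/12,y/6]$, and put $u=6y/\Lambda\le\ell_0$.

Consider the dyadic blocks $\{j\ell+1,\dots,(j+1)\ell\}$, where $\ell$ is a power of two. Call two blocks of length $\ell$ *partners* if they are neither equal nor adjacent, while the blocks of length $2\ell$ containing them are equal or adjacent. A block has at most three partners.

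Write $N=N_m(I)$, and let $N_W$ count the $i\in W$ with $i\le m$ and $X_i\in I$. Two indices in $[1,m]$ lie either in equal or adjacent blocks of length $\ell_0$, or in partners of some length $\ell\in[\ell_0,m]$. Therefore
$$N^2\le3\ell_0N+\sum_\ell\sum_{(W,W')}N_WN_{W'},$$
where the inner sum is over ordered pairs of partners. If $\min(N_W,N_{W'})\le u$ for all these pairs, each inner sum is at most $6uN$, and so
$$N\le y/2+6u(1+\log_2n)=y.$$
Thus $N>y$ forces $N_W>u$ and $N_{W'}>u$ for some partners $W,W'$.

Fix partners of length $\ell$, and put $q=u/(6R\ell)\ge|I|$. The $q$-neighbourhood $I'$ of $I$ satisfies $R\ell|I'|\le u/2$. Choose $\psi$ with Lipschitz constant $1/q$ and $1_I\le\psi\le1_{I'}$, and set
$$\chi_W=\min\Big\{1,\Big(\frac2u\sum_{i\in W}\psi(X_i)-1\Big)_+\Big\}.$$
Then $\chi_W=1$ when $N_W>u$. By Markov's inequality and the definition of $B(R)$,
$$E\chi_W\le P(N_\ell(I')>u/2)\le\min\{L/R,\ B(R)\ell^{\gamma-a}(u/2)^{-\gamma}\}.$$
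The function $\chi_W$ is $(12R\ell u^{-2},\mathbb R)$-Lipschitz, and $W,W'$ are at least $\ell$ apart. Lemma 2.1 gives
$$E\chi_W\chi_{W'}\le C\{R^{-1}B(R)\ell^{\gamma-a}u^{-\gamma}+R^2\ell^{4-a}u^{-4}\}
\le C\{B(R)/R+R^2\}\ell^{\gamma-a}u^{-\gamma},$$
because $\ell\ge u$ and $\gamma\ge4$. There are at most $Cm/\ell$ relevant pairs of length $\ell$, and $(m/\ell)\ell^{\gamma-a}\le m^{\gamma-a}$ because $\gamma\ge1+a$. Summing over $\ell$ proves (2.3).

Now take $R_j=n^{\varepsilon/3}\Lambda^j$ and $j_0=\lceil4a/\varepsilon\rceil$. For large $n$ and $j<j_0$, (2.3) gives
$$B(R_{j+1})\le n^{-\varepsilon/4}B(R_j)+n^{3\varepsilon/4}.$$
Hence $B(R_{j_0})\le1+2n^{3\varepsilon/4}\le n^\varepsilon$. Since $R_{j_0}\le n^\varepsilon$ for large $n$, the theorem follows. ∎

## 3. Adaptive kernel-type density estimator

Fix a nondegenerate compact interval $J$, a point $x_0\in J$, and a bounded open interval $U\supset J$ whose closure lies in $(0,\infty)$. Write $\|\cdot\|$ for the supremum norm on $J$. For $\beta>0$, $0<a\le\infty$ and $L\ge1$, let $\mathcal C(\beta,a,L)$ be the class of stationary associated sequences with finite variance satisfying the following conditions.

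(A) $f\le L$ on $\mathbb R$. On $U$, the derivatives of $f$ up to order $\ell=\lceil\beta\rceil-1$ are bounded by $L$, and $|f^{(\ell)}(x)-f^{(\ell)}(y)|\le L|x-y|^{\beta-\ell}$.

(B) For all $j\ge1$, $v_j\le Lj^{-a}$ if $a<\infty$, and $v_j\le Le^{-j/L}$ if $a=\infty$.

Up to a change of $L$, these classes increase as $\beta$ or $a$ decreases. With $1/\infty=0$, put
$$d(a)=\max(1+1/a,\ 4/a).$$

A *requirement* is a quadruple $s=(\beta_s,a_s,\rho_s,\nu_s)$ with $\rho_s>0$ and $\nu_s\ge0$. A sequence of estimators $\hat f_n$ based on $X_1,\dots,X_n$ *meets $s$ on $J$* if, for every $L$ and every $\varepsilon>0$,
$$\sup_{\mathcal C(\beta_s,a_s,L)}P\big(\|\hat f_n-f\|>n^{-\rho_s+\varepsilon}\big)=o(n^{-\nu_s}). \tag{3.1}$$
It *meets $s$ at $x_0$* if the same holds for $|\hat f_n(x_0)-f(x_0)|$. The choice $\nu_s=0$ describes a rate in probability.

THEOREM 3.1. *For any set $S$ of requirements, the following are equivalent.*

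(a) *One sequence of estimators meets every $s\in S$ on $J$.*

(b) *One sequence of estimators meets every $s\in S$ at $x_0$.*

(c) *For all $s,t\in S$, including $s=t$,*
$$\rho_s\Big(2+\frac{d(a_s)}{\beta_s}\Big)\le1, \tag{3.2}$$
$$\min(\rho_s,\rho_t)\Big(1+\frac1{a_t}+\frac{d(a_t)}{\beta_s}\Big)\le1, \tag{3.3}$$
$$\nu_t+\min(\rho_s,\rho_t)\Big(2+\frac4{\beta_s}\Big)\le a_t. \tag{3.4}$$

Condition (3.2) is the balance of bias and variance within one class. The other two couple the smoothness of one class to the dependence of another. Condition (3.3) comes from shocks too rare to appear in the sample, and (3.4) from a shock covering the whole sample.

Clearly (a) implies (b). We prove that (c) implies (a) in Sections 3.1 and 3.2, and that (b) implies (c) in Section 3.3.

### 3.1 *A band with a data-dependent radius*

Fix $\beta>0$, $0<z<1/2$, $\eta>0$ and an odd integer $k$. Put
$$\delta=n^{-z},\qquad h=\delta^{1/\beta},\qquad T=n^\eta,\qquad M=\lceil1/\delta\rceil,\qquad m=\lfloor n/(4kM)\rfloor .$$
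Thus $m$ has order $n\delta$. Select $k$ groups of $2Mm$ consecutive indices in $[1,n]$, separated by gaps of the same length. In each group select $M$ blocks of length $m$, separated by gaps of length $m$.

Let $K$ be a Lipschitz function on $\mathbb R$, vanishing outside $[-1,1]$, with $\int K=1$ and $\int u^jK(u)\,du=0$ for integers $1\le j<\beta$. Let $\mathcal X$ be an equally spaced grid in $J$, containing its endpoints, with spacing in $[h/2,h]$. For a block $b$ and $x\in\mathcal X$, let
$$Y_b(x)=\frac1{mh}\sum_{i\in b}K\Big(\frac{x-X_i}h\Big),$$
and let $Z_b(x)$ be $Y_b(x)$ clipped to $[-T,T]$. For a group $g$, put
$$\bar Z_g=\frac1M\sum_{b\in g}Z_b,\qquad Q_g=\sum_{b\in g}(Z_b-\bar Z_g)^2,\qquad w_g=\delta(17T^2+Q_g).$$
On $\mathcal X$ define $f^{\pm}=\operatorname{med}_g(\bar Z_g\pm w_g)$.

Extend $(f^++f^-)/2$ to a function $\tilde f$ on $J$ by using, on each grid interval, the polynomial interpolant at $\lceil\beta\rceil$ nearest consecutive grid points. Our band has centre $\tilde f$ and radius
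$$w=T\max_{\mathcal X}(f^+-f^-).$$

THEOREM 3.2. *Suppose that $a<\infty$ and $\nu\ge0$ satisfy*
$$z\{1+1/a+d(a)/\beta\}<1,\qquad \nu+z(2+4/\beta)<a. \tag{3.5}$$
*If $k$ is large enough, depending on $\beta,z,a,\nu$, then uniformly on each $\mathcal C(\beta,a,L)$,*
$$P(\|\tilde f-f\|>w)=o(n^{-\nu}). \tag{3.6}$$
*If in addition $z\{2+d(a)/\beta\}<1$, then also*
$$P(w>T^5\delta)=o(n^{-\nu}). \tag{3.7}$$

For $a>1$, coverage can therefore hold at bandwidths too small to give accuracy $\delta$. This is what allows a bandwidth to be checked against the data.

PROOF. Note that $\gamma=ad(a)$. Put $\theta=m^{-a}h^{-\gamma}$ and $m_0=\lceil h^{-d(a)}\rceil$. By (3.5) there is $\sigma>0$, independent of $k$, such that for large $n$
$$\theta\le\delta n^{-2\sigma},\qquad n^{2-a}(mh^2)^{-2}\le n^{-\nu-2\sigma}. \tag{3.8}$$
Under the additional condition we may also assume $m_0/m\le\delta n^{-2\sigma}$. Fix $0<\varepsilon<\min(\eta,\sigma)$ and $k>2\nu/\sigma$. Write $I_x=[x-h,x+h]$.

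*Bias.* For the first block, $|Y_b(x)|\le CN_m(I_x)/(mh)$. By Theorem 2.1 and stationarity,
$$P(|Y_b(x)|>y)\le Cn^\varepsilon\theta y^{-\gamma}\qquad(y\ge T).$$
Integration gives $E|Y_b-Z_b|\le C\theta$. Taylor's formula gives $|EY_b-f|\le Ch^\beta$. Hence $\mu(x)=EZ_b(x)$ satisfies
$$|\mu(x)-f(x)|\le C\delta. \tag{3.9}$$

*Coverage.* Put $\xi_b=(Z_b-\mu)/(4T)$. These variables have mean zero and lie in $[-1/2,1/2]$. On that interval $e^{y-y^2}\le1+y$. For independent copies, it follows that, with either sign,
$$P\Big(\sum_{b\in g}(\pm\xi_b^*-\xi_b^{*2})>T-1\Big)\le e^{1-T}.$$
The summands are $(C/(mh^2),I_x)$-Lipschitz. Apply Lemma 2.2(i) at each $x\in\mathcal X$. By (2.1), (2.2) and (3.8), the errors add up to at most
$$\frac{Cn}{(mh^2)^2}\sum_{m<j\le n}j^{-a}\le C\Big\{\frac\theta\delta+\frac{n^{2-a}}{(mh^2)^2}\Big\}\log n\le Cn^{-2\sigma}\log n. \tag{3.10}$$
The grid has polynomially many points. Consequently
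$$A_g=\max_{\mathcal X}\Big\{\Big|\sum_{b\in g}\xi_b\Big|-\sum_{b\in g}\xi_b^2\Big\}$$
satisfies $P(A_g>T)\le n^{-\sigma}$ for large $n$.

Each $A_g$ is $(C/(mh^2),\mathbb R)$-Lipschitz, and different groups are at least $cn$ apart. Lemma 2.2(ii) and (3.8) yield
$$P(\operatorname{med}_gA_g>2T)\le2^k\{n^{-k\sigma/2}+Cn^{2-a}(mh^2)^{-2}\}=o(n^{-\nu}). \tag{3.11}$$

Suppose that $A_g\le2T$, and let $\bar\xi$ be the mean of the $\xi_b$ in group $g$. Since $\bar\xi^2\le|\bar\xi|/2$,
$$M|\bar\xi|\le2T+\frac{Q_g}{16T^2}+\frac{M|\bar\xi|}2 .$$
Thus $|\bar Z_g-\mu|\le\delta\{16T^2+Q_g/(2T)\}$. By (3.9), $|\bar Z_g-f|\le w_g$ on $\mathcal X$ for large $n$. When this holds for a majority of the groups, $f^-\le f\le f^+$ on $\mathcal X$.

The interpolation reproduces polynomials of degree below $\beta$ and has bounded weights. Hence
$$\|\tilde f-f\|\le C\{\max_{\mathcal X}(f^+-f^-)+\delta\}.$$
As $f^+-f^-\ge34T^2\delta$, the right side is at most $w$ for large $n$. This proves (3.6).

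*Radius.* Assume the additional condition. Since $m_0^{-a}h^{-\gamma}\le1$, integrating the bound of Theorem 2.1 gives
$$EN_{m_0}(I_x)^2\le Cn^{2\varepsilon}(m_0h)^2.$$
Split a block into pieces of length $m_0$, the last possibly shorter. Use the Cauchy–Schwarz inequality for equal or adjacent pieces, and Lemma 2.1 and (2.2) for the others. For large $n$,
$$\operatorname{Var}Y_b\le Cn^{2\varepsilon}\frac{m_0}m+\frac C{mh^4}\sum_{m_0<j\le m}j^{-a}
\le Cn^{2\varepsilon}\Big(\frac{m_0}m+\theta\Big)\le\delta .$$
Clipping does not increase variance, so $Ee^{\xi_b^2}\le1+2E\xi_b^2\le1+\delta$. Since $M\delta\le2$, the sum of $M$ independent copies of $\xi_b^2$ exceeds $T-1$ with probability at most $e^{3-T}$.

Put $B_g=\max_{\mathcal X}\sum_{b\in g}\xi_b^2$. Lemma 2.2(i) and (3.10) give $P(B_g>T)\le n^{-\sigma}$. Repeat (3.11) for $\max(A_g,B_g)$. Except with probability $o(n^{-\nu})$, a majority of the groups have both $A_g\le2T$ and $B_g\le2T$. For these groups $Q_g\le32T^3$ and $|\bar Z_g-f|\le w_g\le CT^3\delta$. Both $f^+$ and $f^-$ are then within $CT^3\delta$ of $f$ on $\mathcal X$, which proves (3.7). ∎

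### 3.2 *Choice of the bandwidth*

PROOF THAT (c) IMPLIES (a). First suppose that $S$ is finite, all $a_s$ are finite, and (3.2)–(3.4) are strict. Fix $\eta>0$ and a sufficiently large odd $k$.

For each unordered pair $\{s,t\}$, allowing $s=t$, construct the band $(\tilde f_{st},w_{st})$ with
$$\beta=\min(\beta_s,\beta_t),\qquad z=\min(\rho_s,\rho_t).$$
Put $u_{st}=T^5n^{-z}$, and call the pair *narrow* if $w_{st}\le u_{st}$. We *retain* $s$ if both of the following hold:

1. Every pair $\{s,t\}$ with $\beta_s\le\beta_t$ is narrow.
2. For every narrow pair $\{s,t\}$, we have $\|\tilde f_{ss}-\tilde f_{st}\|\le2u_{st}$.

Let $\hat f_n=\tilde f_{tt}$, where $t$ is a retained requirement with the largest $\rho_t$, ties being broken in a fixed order. If none is retained, put $\hat f_n=0$.

Suppose that the sequence belongs to $\mathcal C(\beta_s,a_s,L)$. If $\beta_s\le\beta_t$, the inequalities for $(s,s)$ show that (3.6) and (3.7) apply to the band of $\{s,t\}$, with $a=a_s$ and $\nu=\nu_s$. If $\beta_t<\beta_s$, the inequalities for $(t,s)$ show that (3.6) applies.

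Thus, except with probability $o(n^{-\nu_s})$, every band involving $s$ contains $f$ and the first retention condition holds. On this event $\|\tilde f_{ss}-f\|\le u_{ss}\le u_{st}$ for all $t$. The second condition follows, and $s$ is retained.

Any two retained requirements form a narrow pair, by the first condition for the one with smaller $\beta$. Their estimators therefore differ by at most $4u_{st}$. The selected $t$ has $\rho_t\ge\rho_s$, so $u_{st}=u_{ss}$. We conclude that
$$\sup_{\mathcal C(\beta_s,a_s,L)}P(\|\hat f_n-f\|>5n^{-\rho_s+5\eta})=o(n^{-\nu_s}). \tag{3.12}$$

For general $S$ we use a diagonal argument. For $j\ge2$, let $S_j$ consist of the members of $S$ with $\beta,\rho\ge1/j$ and $\beta,1/a,\nu\le j$. Divide (3.4) by $a_t$, so that all three conditions have right side $1$ and left sides continuous in $(\beta,1/a,\rho,\nu)$.

Multiply each $\rho$ in $S_j$ by $1-1/j$. All the left sides are then bounded away from $1$. For (3.4), this holds because the decrease is at least $2/(j^2a_t)$, while for large $a_t$ the left side is already below $1/2$. Next round $\beta,\rho$ down and $1/a,\nu$ up, to positive points of a sufficiently fine grid. This produces a finite set with finite values of $a$, satisfying the strict inequalities, in which each $\rho$ has decreased by at most $2/j$.

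Each $\mathcal C(\beta_s,a_s,j)$ with $s\in S_j$ is contained in the corresponding rounded class, with a constant $L$ depending only on $j$. Apply (3.12) with $\eta=1/(6j)$. We obtain estimators $\hat f_n^{(j)}$ and increasing integers $n_j$ such that
$$\sup_{\mathcal C(\beta_s,a_s,j)}P(\|\hat f_n^{(j)}-f\|>n^{-\rho_s+3/j})\le n^{-\nu_s}/j\qquad(s\in S_j,\ n\ge n_j).$$
Using $\hat f_n^{(j)}$ for $n_j\le n<n_{j+1}$ gives (3.1) for every $s\in S$. ∎

### 3.3 *Necessity of the conditions*

The lower bounds use sequences in which lifetimes are shortened during episodes of stress.

LEMMA 3.1. *Let $G$ and $G+D$ be distribution functions with bounded support, where $D\ge0$. Let $0<p\le1/2$ and $m\ge1$. Take independent Bernoulli variables $\zeta_j$, $j\in\mathbb Z$, with mean $\pi=1-(1-p)^{1/m}$, and put $\Delta_i=\max_{i-m<j\le i}\zeta_j$. Given $\zeta$, let the $X_i$ be independent with distribution functions $G+\Delta_iD$.*

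*Then $\{X_i\}$ is stationary and associated, with marginal $G+pD$. Moreover $v_j\le p(\int D)^2$ for $1\le j<m$, and $v_j=0$ for $j\ge m$.*

PROOF. Write $X_i=(G+\Delta_iD)^{-1}(U_i)$ with independent uniform $U_i$. This is a nondecreasing function of the independent variables $U_i$ and $-\zeta_j$, which gives association. We have $P(\Delta_i=1)=p$, and an episode lowers the conditional mean by $\int D$. Hence $v_j=(\int D)^2\operatorname{Cov}(\Delta_1,\Delta_{1+j})$ for $j\ge1$. ∎

Let $F_0$ be the uniform distribution on a bounded subinterval of $(0,\infty)$ whose interior contains the closure of $U$. Its density $f_0$ satisfies (A) for every $\beta$, with $L$ large enough. Choose a smooth $\varphi\ge0$ supported by $[-1,1]$ with $\varphi'(0)>0$. Choose also a smooth distribution function $\Psi$ with $\Psi(-1)=0$, $\Psi(1)=1$ and $\Psi'(0)>0$. For a small constant $c_0$ and small $h$, consider two choices:
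$$\text{(I)}\quad D(x)=c_0h\,\varphi\Big(\frac{x-x_0}h\Big),\quad q=\frac14;$$
$$\text{(II)}\quad D(x)=\bar F_0(x)\Psi\Big(\frac{x-x_0}h\Big),\quad q=c_0h.$$
In both cases $F_0-qD$ has a nonnegative derivative, and $F_0+D$ is a distribution function. In case (II) the latter is the law of the minimum of a lifetime and a shock time near $x_0$. By convexity, $F_0+uD$ is a distribution function for $-q\le u\le1$.

Let $\delta=h^\beta$. Differentiation shows that the densities of $F_0+u\delta qD$, for $|u|\le4$ and small $h$, satisfy (A) with a constant independent of $h$. Also
$$qD'(x_0)\ge c,\qquad q\sup D\le Ch. \tag{3.13}$$
Unless stated otherwise, we use (I) when $a\le3$ and (II) when $3<a<\infty$. Then $q^{1+a}(\int D)^2\le Ch^\gamma$, so the sequence of Lemma 3.1 satisfies
$$\sup_{j\ge1}j^av_j\le C\,(p/q)\,(m/q)^a\,h^\gamma. \tag{3.14}$$

PROOF THAT (b) IMPLIES (c). In each case we put $\beta=\beta_s$, $\delta=n^{-z}$ and $h=\delta^{1/\beta}$, with $z>0$ specified below.

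*Condition (3.2).* Suppose it fails. Put $a=a_s$ and $z=\beta/\{2\beta+d(a)\}<\rho_s$, so that $n\delta^2h^{d(a)}=1$.

If $a<\infty$, take $G=F_0-qD$ and $m=\lceil qh^{-d(a)}\rceil$, and compare $p=q$ with $p=(1+\delta)q$. The marginals are $F_0$ and $F_0+\delta qD$. By (3.14), both sequences lie in $\mathcal C(\beta,a,L)$ for a fixed $L$. Their Bernoulli means lie in $[q/m,1/2]$ and differ by at most $2\delta q/m$. The conditional law of the sample given $\zeta$ is the same in both models. Thus the Kullback–Leibler divergence between the samples is at most
$$8(n+m)\delta^2q/m\le16.$$
If $a=\infty$, compare independent samples from $F_0$ and $F_0+\delta qD$, using (I). The divergence is at most $Cn\delta^2h=C$.

Bounded divergence excludes consistent tests (Tsybakov (2009), Theorem 2.2). But the two densities differ at $x_0$ by at least $c\delta$, and an estimator meeting $s$ has error $o(\delta)$ in probability under both. It would give a consistent test, which is a contradiction.

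*Condition (3.3).* For $a_t=\infty$ this follows from (3.2). Suppose it fails with $a=a_t<\infty$, and put
$$z=\kappa(\beta,a):=\frac{\beta}{(1+1/a)\beta+d(a)}<\min(\rho_s,\rho_t).$$
Then $n^a\delta^{1+a}h^\gamma=1$. Take $p=\delta q$, $G=F_0-pD$ and $m=\lceil np\rceil$. Here $np\to\infty$: in case (I) because $z<1$, and in case (II) because $n\delta h=n^{1/(1+a)}$.

The marginal is exactly $F_0$. By (3.14), the sequence lies in $\mathcal C(\beta_t,a,L)$ for a fixed $L$. The probability that no episode touches the sample is
$$(1-p)^{(n+m-1)/m}\ge(1-p)^{1+1/p}\ge1/8.$$
Given this event, the observations are independent with law $G$. Hence the law $P_n$ of the sample satisfies
$$P_n\ge\tfrac18\,G^{\otimes n}. \tag{3.15}$$
Since the estimator meets $s$, it is within $o(\delta)$ of $G'(x_0)$ with $G^{\otimes n}$-probability tending to one. Under $P_n$ its error therefore exceeds $c\delta$ with probability at least $1/8-o(1)$. It cannot meet $t$.

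*Condition (3.4).* Suppose it fails, so that $a=a_t<\infty$. Choose $0<z<\min(\rho_s,\rho_t)$ with $\nu_t+z(2+4/\beta)\ge a$. Take $D$ from (I), and apply Lemma 3.1 with $\delta D$ in place of $D$ and
$$p=n^{-\nu_t}/4,\qquad G=F_0-p\delta D,\qquad m=2n.$$
The marginal is $F_0$, and $\sup_jj^av_j\le Cn^{a-\nu_t}\delta^2h^4\le C$.

With probability at least $1-(1-p)^{1/2}\ge p/2$, some $\zeta_j$ with $1-n\le j\le1$ equals one. The whole sample is then independent with law $F_0+(1-p)\delta D$. This law satisfies (A) for $\beta$, and its density differs from $f_0$ at $x_0$ by at least $c\delta$. An estimator meeting $s$ therefore has error at least $c\delta/2$ with probability at least $(1-o(1))n^{-\nu_t}/8$. It cannot meet $t$. ∎

### 3.4 *Consequences*

For a single requirement with $\nu=0$, Theorem 3.1 gives the best exponent
$$\rho^*(\beta,a)=\begin{cases}\beta/\{2\beta+d(a)\},&a\ge1,\\ a\beta/(2\beta+4),&a<1.\end{cases}$$
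Here we used two elementary facts. When $a_t\ge1$ and $\nu_t=0$, (3.3) implies (3.4). When $a_t<1$, (3.4) implies (3.3).

Say that a set $\Theta$ of pairs $(\beta,a)$ *admits adaptation in probability* if one sequence of estimators meets $(\beta,a,\rho^*(\beta,a),0)$ for every $(\beta,a)\in\Theta$.

COROLLARY 3.1. (i) *Every set on which $\beta$ is constant, or on which $a$ is constant, admits adaptation in probability.*

(ii) *For $\beta_0>0$ and $0<a_0<\infty$, the set $[\beta_0,\infty)\times[a_0,\infty]$ admits adaptation in probability if and only if*
$$\beta_0(a_0-1)\ge\max(1,4-a_0). \tag{3.16}$$

(iii) *Suppose that an estimator meets $(\beta,\infty,\beta/(2\beta+1),0)$ at $x_0$ for every $\beta>0$, even with the supremum in (3.1) restricted to independent samples. Then it meets no requirement with $a<\infty$.*

PROOF. In (i), the inequalities for $(s,t)$ follow from those for $(t,t)$ when $\beta$ is constant, and from those for $(s,s)$ when $a$ is constant.

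For (ii), note that (3.16) is equivalent to $\beta_0/(2\beta_0+1)\le\kappa(\beta_0,a_0)$. If it holds, then $a_0>1$ and the same inequality holds for all larger $\beta$ and $a$. Since $\rho_s\le\beta_s/(2\beta_s+1)$, we obtain (3.3) and hence (3.4).

Conversely, let $s$ correspond to $(\beta_0,\infty)$ and $t$ to $(\beta,a_0)$ with $\beta$ large. If $a_0\ge1$, then $\rho_t>\rho_s$, and (3.3) gives (3.16). If $a_0<1$, both exponents exceed $a_0\beta_0/(2\beta_0+4)$, contrary to (3.4).

For (iii), the proof of (3.3) used requirement $s$ only for independent samples. As $\beta_s\to0$, the left side of (3.3) tends to $d(a_t)>1$. ∎

COROLLARY 3.2. *Assign an exponent $\rho_s>0$ to each $s=(\beta_s,a_s)\in\Theta$. There is one sequence of estimators with*
$$\sup_{\mathcal C(\beta_s,a_s,L)}E\|\hat f_n-f\|^2=O(n^{-2\rho_s+\varepsilon})\quad\text{for all }s,\ L\text{ and }\varepsilon>0$$
*if and only if (3.2), (3.3) and*
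$$2\rho_t+4\min(\rho_s,\rho_t)/\beta_s\le a_t \tag{3.17}$$
*hold for all $s,t\in\Theta$. The same is true for the mean square error at $x_0$. In particular, for fixed $a$, the exponents $\rho^*(\beta,a)$, $\beta>0$, can be achieved simultaneously in mean square if and only if $a\ge2+\sqrt5$.*

PROOF. By Markov's inequality, the risk bound implies the requirements
$$(\beta_s,a_s,z,2(\rho_s-z)),\qquad0<z\le\rho_s.$$
Conversely, clip an estimator meeting these requirements to $[0,\log n]$. Split its error at the levels $n^{-j\rho_s/N+\varepsilon}$, $0\le j\le N$. Its risk is $O(n^{-2\rho_s+2\varepsilon+2\rho_s/N})$ for every $N$ and $\varepsilon$.

For this family, the strongest case of (3.4) has both values of $z$ equal to $\min(\rho_s,\rho_t)$, and it is (3.17).

For fixed $a$ and the exponents $\rho^*$, the supremum of the left side of (3.17) is approached as $\beta_s\to0$ and $\beta_t\to\infty$. It equals $\min(1,a)+4/d(a)$. This exceeds $a$ when $a\le3$. When $3<a<\infty$, it is at most $a$ exactly when $a^2-4a-1\ge0$. ∎

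Confidence intervals for a density cannot adapt to its smoothness (Low (1997)). They can adapt to the dependence, within the following limit.

COROLLARY 3.3. *Let $1\le a_0<\infty$ and $a_0\le a\le\infty$. Consider bands on $J$ whose coverage tends to one uniformly on every $\mathcal C(\beta,a_0,L)$. Such a band can have radius at most $n^{-z}$, with probability tending to one uniformly on every $\mathcal C(\beta,a,L)$, if*
$$z<\min\{\rho^*(\beta,a),\ \kappa(\beta,a_0)\}.$$
*This is impossible if $z$ exceeds the minimum.*

PROOF. Construct the band of Section 3.1 with a positive exponent between $z$ and the minimum, and with small $\eta$. Apply (3.6) at $a_0$ and (3.7) at $a$, replacing $a=\infty$ by a large finite value.

Conversely, the centre of the band is an estimator, so $z\le\rho^*(\beta,a)$. Use (3.15) with $a_0$ in place of $a$. Under $G^{\otimes n}$, the band must contain both $G'(x_0)$ and $f_0(x_0)$ with probability tending to one. Its radius is then at least $cn^{-\kappa(\beta,a_0)}$. ∎

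For $\beta=2$, we have $\kappa(2,a_0)\ge2/5$ exactly when $a_0\ge2$. This is the range of polynomial bounds under which the data can certify the accuracy $n^{-2/5+\varepsilon}$, for every $\varepsilon>0$, when the covariances in fact decay exponentially.

The sequences in Section 3.3 depend on $n$. We now show that a single shock model can defeat an estimator which adapts under exponential decay.

THEOREM 3.3. *Suppose that $\hat f_n$ meets $(\beta,\infty,\beta/(2\beta+1),0)$ at $x_0$ for every $\beta>0$. For each $a<\infty$ there are a stationary associated sequence with uniform marginal $F_0$ and $v_j=O(j^{-a})$, and integers $n_l\to\infty$, such that*
$$P\big(|\hat f_{n_l}(x_0)-f_0(x_0)|>n_l^{-\varepsilon}\big)\to1\qquad\text{for every }\varepsilon>0.$$

PROOF. Fix $\vartheta\in(a/(1+a),1)$ and $\beta_l\downarrow0$ with $\vartheta(2\beta_l+1)<1$. For rapidly increasing $n_l$, to be chosen below, put
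$$h_l=n_l^{-\vartheta},\quad\delta_l=h_l^{\beta_l},\quad m_l=\lfloor h_l^{-1/a}\rfloor,\quad H_l(x)=\delta_lh_l\Psi\Big(\frac{x-x_0}{h_l}\Big).$$
If $h_1$ and $\sum\delta_l$ are small enough, $\bar F_0\exp(\sum H_l)$ is a survival function. Let each $Y_i$ have this survival function. Let $V_{l,j}$, which may be infinite, have survival function $\exp(-H_l/m_l)$. Take all these variables independent and set
$$X_i=\min\Big\{Y_i,\ \inf_l\ \min_{i-m_l<j\le i}V_{l,j}\Big\}.$$
This sequence is stationary and associated, and its survival function is $\bar F_0$.

Deleting all shocks with $m_l>j$ makes $X_1$ and $X_{1+j}$ independent. It changes each with probability at most $\sum_{m_l>j}\delta_lh_l\le j^{-a}\sum\delta_l$. The variables are bounded, so $v_j=O(j^{-a})$.

Define $X^{(l)}$ in the same way, using only the shocks of levels below $l$ and giving $Y_i$ the survival function $\bar F_0\exp(\sum_{j\le l}H_j)$. Its marginal survival function is $\bar F_0e^{H_l}$, so its density differs from $f_0$ at $x_0$ by at least $c\delta_l$. Its range of dependence is determined by $n_1,\dots,n_{l-1}$. It therefore lies in $\mathcal C(\beta_l,\infty,L_l)$ with $L_l$ independent of $n_l$.

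Since $\vartheta\beta_l<\beta_l/(2\beta_l+1)$, we may choose $n_l$ so large that, under $X^{(l)}$, the error of $\hat f_{n_l}(x_0)$ is at most $\delta_l/l$ with probability at least $1-1/l$. The first $n_l$ terms of $X$ and $X^{(l)}$ can be coupled to disagree with probability at most
$$(n_l+m_l)h_l/m_l+2n_l\sum_{j>l}h_j.$$
The first term accounts for shocks of level $l$, and tends to zero because $\vartheta(1+1/a)>1$. The second accounts for the later shocks and the change in the $Y_i$, and tends to zero if the $n_l$ grow fast enough.

Under $X$, the error is thus at least $cn_l^{-\vartheta\beta_l}$ with probability tending to one. Since $\beta_l\to0$, the theorem follows. ∎

## 4. Adaptive kernel-type failure rate estimator

Restrict $\mathcal C(\beta,a,L)$ by the further condition $\bar F(\max J)\ge1/L$, and define requirements for estimators of $r$ as in (3.1).

THEOREM 4.1. *On these restricted classes, Theorem 3.1 and Corollaries 3.1 and 3.2 hold with $r$ in place of $f$.*

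PROOF. The distributions in Section 3.3 satisfy the additional condition for a fixed $L$. By (3.13), each perturbation changes the density at $x_0$ by at least $c\delta$, and changes $\bar F(x_0)$ by only $O(\delta h)$. It therefore changes $r(x_0)$ by at least $c\delta$ for large $n$. The three necessity arguments apply unchanged.

For sufficiency, first let $S$ be finite, with finite $a_s$ and strict inequalities. Let $\chi$ be the continuous function equal to $0$ to the left of $J$, equal to $1$ to its right, and linear on $J$. For $x\in J$,
$$\bar F(x)=E\chi(X_1)+\int_J\big(1\{u>x\}-\chi(u)\big)f(u)\,du. \tag{4.1}$$
Take $k$ groups of $\lfloor n/(2k)\rfloor$ consecutive observations, with $k$ odd, separated by gaps of that length. Let $\bar\chi_g$ be the mean of $\chi(X_i)$ in group $g$.

On $\mathcal C(\beta_s,a_s,L)$, Lemma 2.1 and (2.2) give
$$\operatorname{Var}\bar\chi_g\le C(n^{-1}+n^{-a_s})\log n.$$
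Since $2\rho_s<\min(1,a_s)$, the variable $n^{\rho_s}|\bar\chi_g-E\chi(X_1)|$ exceeds one with probability at most $n^{-\sigma}$ for large $n$, where $\sigma>0$ does not depend on $k$. This variable is $(Cn^{\rho_s-1},\mathbb R)$-Lipschitz. For large $k$, Lemma 2.2(ii) and (3.4) give
$$P\big(|\operatorname{med}_g\bar\chi_g-E\chi(X_1)|>2n^{-\rho_s}\big)\le2^k(n^{-k\sigma/2}+Cn^{2\rho_s-a_s})=o(n^{-\nu_s}).$$

Substitute this median and the estimator $\hat f_n$ of (3.12) into (4.1), and call the result $\hat{\bar F}_n$. Put
$$\hat r_n=\hat f_n/\max(\hat{\bar F}_n,1/n).$$
Except with probability $o(n^{-\nu_s})$, the numerator and denominator are within $Cn^{-\rho_s+5\eta}$ of $f$ and $\bar F$ on $J$. As $f\le L$ and $\bar F\ge1/L$ there,
$$\|\hat r_n-r\|\le Cn^{-\rho_s+5\eta}$$
on the same event, for large $n$.

The diagonal argument of Section 3.2 now treats general $S$. The corollaries follow as before, since $0\le r\le L^2$ on $J$. ∎
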